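\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{bm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newproof{decision}{Decision Problem}
\DeclareMathOperator{\grd}{grd}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{A finite characterization of canonical systems with $n$ types of coins \\
for the change-making problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A currency system is canonical if the greedy algorithm pays every value with the fewest possible coins.
The canonical systems have been listed by case analysis for up to six types of coins.
We prove that for every $n$ a finite list exists and can be computed.
When a system $(1,c_2,\ldots,c_n)$ is described by the greedy representations of $c_2-1,\ldots,c_n-1$, the canonical systems are the integer points of finitely many polyhedra.
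They are therefore parametrized, without repetition, by finitely many polynomial maps.
The same holds when one prescribes which leading subsystems are canonical.
It follows that the realizability of such a prescription is decidable, and is in NP, which solves a problem of Adamaszek and Adamaszek.
We also construct exponentially many canonical systems whose proper leading subsystems with four or more types are all noncanonical.
Contrary to an earlier expectation, such systems exist for every $n\ge 11$.
Finally, for fixed $n\ge5$ there are $\Theta(N^{n/2})$ canonical systems with $c_n\le N$, and $\Theta(N^{(n-3)/2})$ of them have a noncanonical leading subsystem.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

In the change-making problem, a value $v$ has to be paid with as few coins as possible from a currency system (or simply a system) $C=(c_1,\ldots,c_n)$, where $1=c_1<\cdots<c_n$ are integers.
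The greedy algorithm always takes the largest coin that does not exceed the unpaid value.
It can fail: in $(1,2,4,5)$ it pays $8$ as $5+2+1$ instead of $4+4$.
A system in which it never fails is called canonical.

Pearson's algorithm~\cite{Pe05} tests a given system in polynomial time.
Describing all canonical systems is a different task, and it cannot be done simply by adding one coin at a time.
The reason is that later coins can repair a noncanonical system; for instance, $(1,2,4,5,8)$ is canonical.
There is one family of such repairs with five types of coins~\cite{AdAd10,Cai09}.
Suzuki and Miyashiro~\cite{SuMi21} found all those with six types and left the general case for future work.

This paper gives a finite characterization for each $n$.
The main idea is a change of coordinates.
Being canonical is not a piecewise linear condition on the coins, even for $n=3$.
We show that it is a piecewise linear condition on the greedy digits of $c_2-1,\ldots,c_n-1$.
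This yields an algorithm that lists the canonical systems with $n$ types of coins as finitely many polynomial families.
It also solves the problem of Adamaszek and Adamaszek~\cite{AdAd10} of deciding which patterns of canonical and noncanonical subsystems occur.

The lists obtained in this way can be very long.
We show that even the most extreme pattern, for which three families were known~\cite{VaZh23}, contains exponentially many systems with the same first four coins.
We also determine, up to constant factors, how rare the repaired systems are for fixed $n$.

Section~\ref{S2} states the results and the earlier work that we use.
Section~\ref{S3} proves the characterization, and Section~\ref{S4} studies canonical systems with noncanonical subsystems.
Section~\ref{S5} extends the characterization to other properties of the greedy algorithm and concludes the paper.

\section{Change-making problem and canonical systems}\label{S2}

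\subsection{Definitions and main results}

Let $C=(c_1,\ldots,c_n)$ be a system.
By a \emph{subsystem} we always mean a leading subsystem $C_m=(c_1,\ldots,c_m)$.
For an integer vector $\bm x$, padded with zeros when necessary, put
\[
\val(\bm x)=\sum_i x_ic_i,\qquad \val_k(\bm x)=\sum_{i\le k}x_ic_i,\qquad \sigma(\bm x)=\sum_i x_i .
\]
The $i$th unit vector is denoted by $\bm e_i$.
A \emph{representation} of $v$ in $C$ is a vector $\bm x\in\Z_{\ge0}^n$ with $\val(\bm x)=v$.
We write $\opt_C(v)$ for the least value of $\sigma$ over these representations, and $\grd_C(v)$ for its value at the \emph{greedy representation}, which is the one found by the greedy algorithm.
A value $v$ with $\opt_C(v)<\grd_C(v)$ is a \emph{counterexample}, and $C$ is \emph{canonical} if it has none.

\begin{definition}[Adamaszek and Adamaszek~\cite{AdAd10}]
Let $\pi$ be a string of $n$ signs.
A system $C$ belongs to the \emph{class} $\pi$ if, for every $m\le n$, the $m$th sign is \texttt{+} exactly when $C_m$ is canonical.
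\end{definition}

Some classes are empty for no obvious reason; an example is \texttt{+++-+-+}~\cite[Proposition~6.1]{AdAd10}.
Adamaszek and Adamaszek~\cite[Sections~6 and~8]{AdAd10} asked for an algorithm for the following problem, in which no bound on the coins is given.

\begin{decision}~\\
Instance: A string $\pi$ of $n$ signs.\\
Task: Decide whether the class $\pi$ is nonempty.
\end{decision}

Canonical systems were characterized for $n=3$ by Kozen and Zaks~\cite{KoZa94}, and for $n=4,5$ in~\cite{AdAd10,Cai09,CoCoSt08}.
The case $n=6$ is due to Suzuki and Miyashiro~\cite{SuMi21} and, independently, to Van Cott and Zhang~\cite{VaZh23}.
For general $n$, the canonical systems with $C_{n-1}$ noncanonical and $c_n=2c_{n-1}-c_2$ were determined in~\cite{SuMi21}.
Our characterization uses the following coordinates.

\begin{definition}
For $1\le k<n$, let $\bm d_k=(d_{k1},\ldots,d_{kk})$ be the greedy representation of $c_{k+1}-1$, and let $s_k=\sigma(\bm d_k)$.
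The $\nu=n(n-1)/2$ numbers $d_{ki}$ form the \emph{digit array} of $C$.
\end{definition}

\noindent
The digit array determines the system through the recursion
\begin{equation}\label{E:rec}
c_1=1,\qquad c_{k+1}=1+\sum_{i\le k}d_{ki}c_i .
\end{equation}

\begin{thm}\label{T:main}
Given $n\ge2$ and a string $\pi$ of $n$ signs, one can compute both of the following.
\begin{itemize}
\item[(a)] Finitely many polyhedra in $\mathbb R^{\nu}$ whose sets of integer points partition the set of digit arrays of the systems in the class $\pi$.
They are defined by linear inequalities whose coefficients and constant terms are integers of absolute value at most $2^{n+1}$.
\item[(b)] Finitely many polynomial maps $F_j\colon\Z_{\ge0}^{h_j}\to\Z^n$, with $h_j\ge0$, with nonnegative integer coefficients and of degree at most $n-1$, such that $(j,\bm\lambda)\mapsto F_j(\bm\lambda)$ is a bijection onto the class $\pi$.
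\end{itemize}
By taking all strings that end in \texttt{+}, one obtains the same descriptions of the set of all canonical systems with $n$ types of coins.
\end{thm}

\noindent
In (b) the parameters are unconstrained, and no greedy computation remains to be carried out.

\begin{thm}\label{T:NP}
Every nonempty class of length $n$ contains a system with $c_n\le 2^{O(n^4)}$.
The decision problem above is decidable and belongs to NP.
\end{thm}

The class $\texttt{+++-}\cdots\texttt{-+}$ has received particular attention.
Adamaszek and Adamaszek~\cite[Section~6]{AdAd10} gave members for $n\equiv0,2\pmod 3$ and suggested that there are none for $n\equiv1\pmod3$.
Van Cott and Zhang~\cite{VaZh23} constructed three infinite families in this class, one with $n=3r+2$ for $r\ge1$ and two with $n=3r$ for $r\ge2$; see also their Conjecture~5.2.
The next theorem refutes the suggestion and shows that these families do not exhaust the class.

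\begin{thm}\label{T:block}
\begin{itemize}
\item[(a)] Let $n\ge14$ and $a\ge4$.
The class $\texttt{+++-}\cdots\texttt{-+}$ of length $n$ contains at least $2^{\lfloor (n-8)/6\rfloor}-1$ systems that begin with $(1,2,a,a+1)$.
\item[(b)] For $\alpha\ge3$ and $\beta\ge1$, the class $\texttt{+}^{\alpha}\texttt{-}^{\beta}\texttt{+}$ is nonempty, except possibly when $(\alpha,\beta)$ is $(3,3)$ or $(3,6)$.
\end{itemize}
\end{thm}

\begin{thm}\label{T:count}
Fix $n\ge2$ and let $N\to\infty$.
There are $\Theta(N^{n/2})$ canonical systems with $n$ types of coins and $c_n\le N$.
If $n\ge5$, then $\Theta(N^{(n-3)/2})$ of them have a noncanonical subsystem.
\end{thm}

\subsection{Related results}

For $1\le i\le k<n$, define
\[
\bm u^{ki}=(\underbrace{0,\ldots,0}_{i-1},\,d_{ki}+1,\,d_{k,i+1},\ldots,d_{kk}).
\]

\begin{thm}[Pearson~\cite{Pe05}]\label{T:Pearson}
If $C$ is noncanonical, then some $\bm u^{ki}$ is an optimal representation of its minimum counterexample.
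Hence $C$ is canonical if and only if $\grd_C(\val(\bm u^{ki}))\le\sigma(\bm u^{ki})$ for all $1\le i\le k<n$.
\end{thm}

Presburger arithmetic is the first-order theory of the integers with addition and order.
It is decidable, and its definable sets have the following form.

\begin{thm}[Ginsburg and Spanier~\cite{GiSp66}, Eilenberg and Sch\"utzenberger~\cite{EiSc69}, Ito~\cite{It69}]\label{T:semi}
A subset of $\Z_{\ge0}^{\nu}$ that is definable in Presburger arithmetic is a finite disjoint union of sets
$\{\bm b_0+\lambda_1\bm b_1+\cdots+\lambda_h\bm b_h:\bm\lambda\in\Z_{\ge0}^h\}$,
where $\bm b_0,\ldots,\bm b_h\in\Z_{\ge0}^{\nu}$ and $\bm b_1,\ldots,\bm b_h$ are linearly independent.
\end{thm}

\noindent
Such a decomposition can be computed by enumerating candidates, because the correctness of a candidate is decidable.

The next three theorems are needed only for Theorem~\ref{T:count} and for examples.
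The first is known as the one-point theorem.

\begin{thm}[Magazine, Nemhauser, and Trotter~\cite{MaNeTr75}]\label{T:one}
Suppose that $C_{n-1}$ is canonical, and let $\mu=\lceil c_n/c_{n-1}\rceil$.
Then $C$ is canonical if and only if $\grd_C(\mu c_{n-1})\le\mu$.
\end{thm}

\begin{thm}[Kozen and Zaks~\cite{KoZa94}]\label{T:KZ}
A noncanonical system has a counterexample smaller than $c_{n-1}+c_n$.
\end{thm}

\begin{thm}[Adamaszek and Adamaszek~{\cite[Theorems~3.5 and~5.6]{AdAd10}}]\label{T:AA}
Let $C$ be canonical and $n\ge3$.
Then $C_3$ is canonical.
Moreover, if $3\le m<n$, $c_{m-1}>2c_{m-2}$, and $c_m>2c_{m-1}$, then $c_{m+1}-c_m\ge c_m-c_{m-1}$.
\end{thm}

Our method borrows from the theory of numeration systems.
The lexicographic description of greedy representations in Lemma~\ref{L:lex} is classical~\cite{Pa60,Fr85,Ho98}.
Bounds on carries are used to normalize representations in a fixed numeration system~\cite{Fro92}.
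Chen, Li, and Sam~\cite{ChLiSa12} made problems with one parameter linear by writing the unknowns in that parameter as a base.
Here the entire numeration system is unknown, and we need a bound on the carries that holds for all systems at once.

\section{Characterization of canonical systems with $n$ types of coins}\label{S3}

This section proves Theorems~\ref{T:main} and~\ref{T:NP}.
Lemma~\ref{L:lex} expresses the greedy property by comparisons of digits.
Lemma~\ref{L:carry}, which is the key step, bounds the number of carries independently of the coins.
Lemma~\ref{L:test} then turns each of Pearson's tests into finitely many linear cases.

By the definition of the greedy algorithm, $\bm x\in\Z_{\ge0}^m$ is a greedy representation in $C_m$ if and only if
\begin{equation}\label{E:greedy}
\val_k(\bm x)<c_{k+1}
\end{equation}
for all $k<m$.
Write $\bm x\preceq_k\bm y$ if $(x_k,\ldots,x_1)$ is lexicographically at most $(y_k,\ldots,y_1)$.
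Thus the comparison starts at index $k$ and moves downward.

\begin{lemma}\label{L:lex}
\begin{itemize}
\item[(a)] A vector $\bm x\in\Z_{\ge0}^m$ is a greedy representation in $C_m$ if and only if $\bm x\preceq_k\bm d_k$ for all $k<m$.
\item[(b)] An array $(d_{ki})_{1\le i\le k<n}$ of integers is the digit array of a system if and only if
\begin{equation}\label{E:adm}
d_{ki}\ge0,\qquad d_{kk}\ge1,\qquad \bm d_l\preceq_k\bm d_k\quad(k<l).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bm x$ and $\bm y$ be nonnegative vectors that satisfy \eqref{E:greedy} at all indices smaller than $k$.
Suppose that $j$ is the largest index up to $k$ at which they differ, and that $x_j<y_j$.
Then $\val_j(\bm x)<(x_j+1)c_j\le\val_j(\bm y)$.
Hence $\val_k(\bm x)\le\val_k(\bm y)$ if and only if $\bm x\preceq_k\bm y$.
Now take $\bm y=\bm d_k$, for which $\val_k(\bm y)=c_{k+1}-1$.
We see that if $\bm x$ satisfies \eqref{E:greedy} below $k$, then it satisfies \eqref{E:greedy} at $k$ exactly when $\bm x\preceq_k\bm d_k$.
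Induction on $k$ gives (a).

(b) Necessity follows from (a) and $c_{k+1}-1\ge c_k$.
Conversely, assume \eqref{E:adm} and define the coins by \eqref{E:rec}.
They increase strictly because $d_{kk}\ge1$.
Suppose that $\bm d_1,\ldots,\bm d_{l-1}$ form the digit array of $C_l$.
By (a), $\bm d_l$ is a greedy representation in $C_l$, and its value is $c_{l+1}-1$.
Hence $\bm d_1,\ldots,\bm d_l$ form the digit array of $C_{l+1}$, and induction on $l$ completes the proof.
\end{proof}

Exchanging the coins of $\bm d_k$ and one unit coin for the coin $c_{k+1}$ is the analogue of a carry in decimal arithmetic.
It changes a representation by
\[
\bm r_k=\bm e_{k+1}-\bm e_1-\bm d_k,\qquad\text{where}\quad \val(\bm r_k)=0,\quad \sigma(\bm r_k)=-s_k .
\]

\begin{lemma}\label{L:carry}
Let $C$ be any system and let $m\le n$.
Suppose that $\bm z\in\Z^m$ satisfies $\val(\bm z)=0$ and $|\val_k(\bm z)|\le2c_{k+1}$ for all $k<m$.
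Then $\bm z=\sum_{k<m}t_k\bm r_k$ for unique integers $t_k$, and $|t_k|\le2^{m-k}$.
\end{lemma}

\begin{proof}
The last nonzero entry of $\bm r_k$ is a $1$ at index $k+1$.
So the $\bm r_k$ are linearly independent, and subtracting integer multiples of $\bm r_{m-1},\ldots,\bm r_1$ reduces $\bm z$ to a multiple of $\bm e_1$.
That multiple has value zero, and so it vanishes.
This proves existence and uniqueness.

For $l<k$ we have $\val_k(\bm r_l)=0$.
For $l\ge k$ we have $\val_k(\bm r_l)=-1-\val_k(\bm d_l)$.
This equals $-c_{k+1}$ when $l=k$, and by \eqref{E:greedy} its absolute value is at most $c_{k+1}$ when $l>k$.
Applying $\val_k$ to $\bm z=\sum_l t_l\bm r_l$ and dividing by $c_{k+1}$, we obtain
\[
|t_k|\le2+\sum_{k<l<m}|t_l| .
\]
The bound follows by downward induction on $k$.
\end{proof}

\begin{lemma}\label{L:test}
Let $1\le i\le k<m\le n$.
There is exactly one $\bm t\in\Z^{m-1}$ for which $\bm w=\bm u^{ki}+\sum_{j<m}t_j\bm r_j$ satisfies
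\begin{equation}\label{E:w}
\bm w\ge\bm0,\qquad \bm w\preceq_j\bm d_j\quad(j<m).
\end{equation}
It satisfies $|t_j|\le2^{m-j}$ for all $j$.
The subsystem $C_m$ is canonical if and only if, for all $1\le i\le k<m$, the corresponding vector $\bm t$ satisfies
\begin{equation}\label{E:pass}
\sum_{j<m}t_js_j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\val(\bm u^{ki})$.
By Lemma~\ref{L:lex}(a), condition \eqref{E:w} says that $\bm w$ equals the greedy representation $\bm w^*$ of $v$ in $C_m$.
For $j<m$ we have $0\le\val_j(\bm w^*)<c_{j+1}$.
Also, $\val_j(\bm u^{ki})=0$ for $j<i$, and
\[
0\le\val_j(\bm u^{ki})\le\val_j(\bm d_k)+c_i<2c_{j+1}\qquad(i\le j<m).
\]
Lemma~\ref{L:carry}, applied to $\bm w^*-\bm u^{ki}$, gives the first two assertions.
Summing the entries, we get $\grd_{C_m}(v)=\sigma(\bm u^{ki})-\sum_jt_js_j$.
The last assertion is therefore Theorem~\ref{T:Pearson} for $C_m$, whose digit array consists of $\bm d_1,\ldots,\bm d_{m-1}$.
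\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
(a) Regard the $d_{ki}$ as integer variables.
A comparison $\bm x\preceq_j\bm y$ splits into $j+1$ mutually exclusive linear \emph{cases}.
Either the first $j$ entries agree, or there is an index $h\le j$ such that $x_h\le y_h-1$ and the entries at $h+1,\ldots,j$ agree.

Define a \emph{label} to be a choice of a case for each comparison in \eqref{E:adm}, together with the following choices for each triple $(m,k,i)$ with $1\le i\le k<m\le n$:
\begin{itemize}
\item a vector $\bm t\in\Z^{m-1}$ with $|t_j|\le2^{m-j}$;
\item a case for each comparison in \eqref{E:w};
\item one of the two outcomes $\sum_jt_js_j\ge0$ and $\sum_jt_js_j\le-1$.
\end{itemize}
There are $2^{O(n^5)}$ labels, and they can be listed from $n$ alone.

Once $\bm t$ is fixed, the entries of $\bm w$ are affine functions of the variables, and $\sum_jt_js_j$ is a linear function of them.
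Hence \eqref{E:adm}, all instances of \eqref{E:w}, and the choices made in a label together define a polyhedron.
Since $\sum_j|t_j|\le2^n-2$, its coefficients and constant terms have absolute value at most $2^{n+1}$.

By Lemma~\ref{L:lex}(b), every integer point of such a polyhedron is the digit array of a system.
By Lemma~\ref{L:test}, every digit array lies in the polyhedron of exactly one label, and the outcomes in that label determine the class of the system.
It remains to keep the labels whose outcomes give $\pi$.

(b) By (a), the set of digit arrays of the class is definable in Presburger arithmetic.
Decompose it by Theorem~\ref{T:semi}, and substitute each expression $\bm b_0+\sum_i\lambda_i\bm b_i$ into \eqref{E:rec}.
By induction, $c_{k+1}$ becomes a polynomial in $\bm\lambda$ of degree at most $k$ with nonnegative integer coefficients.
Each digit array of the class is obtained exactly once, and digit arrays correspond bijectively to systems.
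\end{proof}

For example, when $n=3$ the only test that can fail is $i=k=2$, for which $\bm t=(-1,1)$.
So $C$ is canonical if and only if $s_1\le s_2$, which is the criterion of~\cite{KoZa94} in our coordinates.
When $n=4$, the test $i=k=3$ has $\bm t=(0,-1,1)$ if $d_{31}\le d_{21}$, and $\bm t=(-1,-1,1)$ otherwise.
By Theorems~\ref{T:one} and~\ref{T:AA}, a system with four types of coins is therefore canonical if and only if
\[
s_1\le s_2\qquad\text{and}\qquad
s_3\ge\begin{cases}s_2&(d_{31}\le d_{21}),\\ s_1+s_2&(d_{31}>d_{21}).\end{cases}
\]

\begin{proof}[Proof of Theorem~\ref{T:NP}]
Suppose that an integral system $A\bm x\le\bm b$ in $\nu$ variables has an integer solution.
Then it has one whose entries are at most $(\nu+1)\Delta$ in absolute value, where $\Delta$ is the largest absolute value of a subdeterminant of $(A\ \bm b)$~\cite[Theorem~17.1]{Sc86}.
For the polyhedra of Theorem~\ref{T:main}(a),
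\[
\Delta\le(\nu+1)!\,2^{(n+1)(\nu+1)}=2^{O(n^3)} .
\]
Thus a nonempty class has a member all of whose digits are at most $2^{O(n^3)}$.
Since $c_{k+1}\le(d_{kk}+1)c_k$, this member has $c_n\le2^{O(n^4)}$.
It is a certificate of polynomial length, and it is checked in polynomial time by applying Theorem~\ref{T:Pearson} to each subsystem.
\end{proof}

\section{Canonical systems with noncanonical subsystems}\label{S4}

\subsection{Classes with one run of minus signs}

We prove Theorem~\ref{T:block} by explicit constructions.
The following lemma reduces their verification to sums of two coins.
Cai~\cite{Cai09} proved a related reduction under different assumptions.

\begin{lemma}\label{L:two}
Let $n\ge3$.
Suppose that $c_2=2$, that $c_{k+1}-c_k\le c_3$ for $k\le n-2$, and that $c_n\le2c_{n-1}$.
If $\grd_C(c_i+c_k)\le2$ for all $i\le k<n$, then $C$ is canonical.
\end{lemma}

\begin{proof}
Among the optimal representations of a value, let $\bm x$ be the greatest with respect to $\preceq_n$.
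We show that $\bm x$ is greedy.
If $\bm x$ contains two coins $c_i$ and $c_k$ with $i\le k<n$, then $c_i+c_k<c_{k+1}$.
Otherwise, replacing them by the greedy representation of their sum would give a greater optimal representation.

Call a coin \emph{large} if it is at least $c_3$.
By the assumptions, $\bm x$ contains at most one large coin smaller than $c_{n-1}$, and at most one coin $c_{n-1}$.
If it contains both, their sum is smaller than $c_n$.
So for every $k<n$, the large coins of $\bm x$ that are at most $c_k$ add up to less than $c_{k+1}$.

Suppose that $\val_k(\bm x)\ge c_{k+1}$ for some $k<n$.
Start with these large coins, and add the other coins of $\bm x$ that are at most $c_k$, one at a time, until the total is at least $c_{k+1}$.
Each added coin is $1$ or $2$, so the total is then $c_{k+1}$ or $c_{k+1}+1$.
At least two coins have been collected.
Replacing them by $c_{k+1}$ and at most one unit coin gives a greater optimal representation, a contradiction.
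Hence $\bm x$ satisfies \eqref{E:greedy}.
\end{proof}

To show that $C_m$ is noncanonical, we exhibit two coins of $C_m$ whose sum is $c_m+r$, where $r>0$ is not a coin.
The greedy algorithm needs at least three coins for such a sum.

The next construction modifies the periodic examples of~\cite{AdAd10,VaZh23} by inserting an arbitrary set $X$.

\begin{proof}[Proof of Theorem~\ref{T:block}(a)]
Put $p=a-1\ge3$ and $K=\lfloor(n-2)/6\rfloor\ge2$.
For a nonempty set $X\subseteq\{K+2,\ldots,2K\}$, let
\[
E=\{0,1,\ldots,K\}\cup X,\qquad H=n-2-|E|,\qquad T=H+K+1 .
\]
Since $|E|\le2K$, we have $H\ge4K$.
Let $C$ consist of the $n$ coins
\[
pj+1\quad(j\in E),\qquad pj+2\quad(0\le j\le H),\qquad pT+2 .
\]
This system begins with $(1,2,a,a+1)$.
The $2^{K-1}-1$ choices of $X$ give different systems, and $K-1=\lfloor(n-8)/6\rfloor$.

We first show that $C$ is canonical.
All differences of consecutive coins except the last are at most $p<c_3$, and $c_n\le2c_{n-1}$.
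By Lemma~\ref{L:two}, it suffices to consider a sum $v=(pj+y)+(pj'+y')$ of two coins with $j,j'\le H$ and $y,y'\in\{1,2\}$.
Put $h=j+j'$ and $z=y+y'-2$, so that $v=ph+2+z$.
If $z=0$, then $j,j'\in E$, and so $h\le4K\le H$.
There are three cases.
\begin{itemize}
\item If $h\le H$, then $ph+2$ is a coin. The first greedy step therefore leaves $0$, $1$, or $2$.
\item If $H<h<T$, then $z\in\{1,2\}$ and $c_{n-1}<v<c_n$. The first step leaves $p(h-H)+z$, which is a coin because $h-H\le K$.
\item If $h\ge T$, then $z\in\{1,2\}$, and the first step leaves $p(h-T)+z$. For $z=2$ this is a coin because $h-T\le H$. For $z=1$, one of $j$ and $j'$ lies in $E$, so $h-T\le2K+H-T=K-1$, and it is again a coin.
\end{itemize}
Hence $C$ is canonical, and so are $C_1$, $C_2$, and $C_3$.

Now let $4\le m<n$.
Neither $3$ nor $p$ is a coin, so the following sums show that $C_m$ is noncanonical.
\begin{itemize}
\item If $c_m=pj+1$, then $j\ge2$ and $(p(j-1)+2)+(p+2)=c_m+3$.
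\item If $c_m=pj+2$ with $j\in E$, then $(pj+1)+(p+1)=c_m+p$.
\item If $c_m=pj+2$ with $j\notin E$ and $j<2K$, write $j+1=i+i'$ with $0\le i,i'\le K$. Then $(pi+1)+(pi'+1)=c_m+p$.
\item If $c_m=pj+2$ with $j\notin E$ and $j\ge2K$, let $i=\min X$, so that $i<j$. Then $(p(j-1)+2)+(pi+1)=c_m+p(i-1)+1$. Here $p(i-1)+1$ is not a coin because $i-1\notin E$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:block}(b)]
First let $\alpha=3$, so that $n=\beta+4$.
The lengths $5,6,8,9,11,12$ are covered by the families of~\cite{AdAd10,VaZh23}, and all $n\ge14$ by (a).
For $n=13$, take
\[
C=(1,2,4,5,7,8,10,13,14,16,19,22,28).
\]
The only value up to $28$ for which the greedy algorithm uses more than two coins is $25$, and it is not a sum of two coins.
If a sum of two coins other than $28$ exceeds $28$, the excess is one of the coins $1,2,4,5,7,8,10,13,16$.
So $C$ is canonical by Lemma~\ref{L:two}.
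For $m=4,\ldots,11$, the value $c_m+3$ equals, respectively,
\[
4+4,\quad5+5,\quad4+7,\quad5+8,\quad8+8,\quad7+10,\quad5+14,\quad8+14 .
\]
Finally, $c_{12}+6=14+14$.
Hence $C_4,\ldots,C_{12}$ are noncanonical.

Next let $\alpha=4$.
The system $(1,2,3,5)$ and its subsystems are canonical by Theorem~\ref{T:one}.
For $\beta=1$, take $(1,2,3,5,6,10)$ from~\cite{SuMi21}.
For $\beta\ge2$, put $M=2\beta+7$, and take as coins $2$, $6$, $M$, and the odd numbers up to $M-4$.
These are $\beta+5$ coins.
Consider a sum of two coins other than $M$.
If it is smaller than $M$, the first greedy step leaves at most $3$.
Otherwise that step leaves an odd number up to $M-8$ when both coins are odd, and at most $2$ when one is even.
So the system is canonical by Lemma~\ref{L:two}.
Since $4$ is not a coin, the identities $5+5=6+4$ and $(c-2)+6=c+4$, for odd $c$ with $7\le c\le M-4$, give the $\beta$ minus signs.

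For larger $\alpha$, replace $C$ by $C'=(1,2c_1,\ldots,2c_n)$.
An optimal representation in $C'$ uses at most one unit coin.
Hence $\opt_{C'}(2v+\varepsilon)=\opt_C(v)+\varepsilon$ for $\varepsilon\in\{0,1\}$, and the same identity holds for $\grd$.
This applies to all subsystems, so the replacement adds one leading \texttt{+} to the class.
\end{proof}

\subsection{The number of canonical systems}

We now prove Theorem~\ref{T:count}.
Implied constants may depend on $n$.
Put $q_k=d_{kk}$, so that $q_kc_k<c_{k+1}\le(q_k+1)c_k$.
Lemma~\ref{L:choices} bounds the number of choices for each coin without assuming that any proper subsystem is canonical.
Lemma~\ref{L:three} accounts for the smaller exponent in the second assertion.

\begin{lemma}\label{L:choices}
Fix $k<n$, the coins $c_1,\ldots,c_k$, and $q_k$.
In canonical systems with $n$ types of coins and these data, $c_{k+1}$ takes $O\bigl(\prod_{j<k}\min(q_j,q_k)\bigr)$ values.
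\end{lemma}

\begin{proof}
Put $\gamma_j=c_{j+1}-c_j$.
We claim that if $\gamma_j<c_k$, then $\gamma_j$ is an integer combination of $c_1,\ldots,c_k$ in which the absolute values of the coefficients sum to at most $2^{n-j}$.
The greedy algorithm pays $c_j+c_k$ with at most two coins, and the first is some $c_l$ with $l>j$.
Hence
\[
\gamma_j+\gamma_{j+1}+\cdots+\gamma_{l-1}=c_k-z,
\]
where $z$ is zero or a coin smaller than $c_k$.
Each of $\gamma_{j+1},\ldots,\gamma_{l-1}$ is also smaller than $c_k$, so the claim follows by downward induction on $j$.

Now consider $v=(q_k+1)c_k$, which satisfies $c_{k+1}\le v<c_{k+1}+c_k$.
Its greedy representation has the form $v=c_l+\sum_{j<k}x_jc_j$ with $l>k$ and $x_j\le q_j$.
Since $\grd_C(v)\le q_k+1$, we also have $x_j\le q_k$.
This leaves $O\bigl(\prod_{j<k}\min(q_j,q_k)\bigr)$ values for $c_l$.
The difference $c_l-c_{k+1}=\gamma_{k+1}+\cdots+\gamma_{l-1}$ is smaller than $c_k$, so by the claim it takes $O(1)$ values.
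\end{proof}

\begin{lemma}\label{L:three}
If a canonical system has a noncanonical subsystem, then $q_k=1$ for at least three indices $k$.
\end{lemma}

\begin{proof}
Choose $l$ such that $C_l$ is canonical and $C_{l-1}$ is not.
Theorem~\ref{T:AA} gives $l\ge5$.
A counterexample to $C_{l-1}$ that is smaller than $c_l$ would be a counterexample to $C_l$.
Hence $c_l<c_{l-1}+c_{l-2}$ by Theorem~\ref{T:KZ}.
Since $C_l$ is canonical, the positive numbers
\[
y=2c_{l-1}-c_l,\qquad z=c_{l-1}+c_{l-2}-c_l
\]
are coins.
We have $y\le c_{l-2}$, and so $c_{l-1}-c_{l-2}=y-z<c_{l-2}$.
Thus $q_{l-1}=q_{l-2}=1$.

Suppose that $q_{l-3}\ge2$ and $q_{l-4}\ge2$.
Theorem~\ref{T:AA} with $m=l-2$ gives
\[
y-z=c_{l-1}-c_{l-2}\ge c_{l-2}-c_{l-3}>c_{l-3}.
\]
Hence $y=c_{l-2}$, and therefore $2c_{l-2}=c_{l-1}+z$.
Moreover, $C_{l-2}$ is canonical.
Otherwise it would have a counterexample smaller than $c_{l-2}+c_{l-3}<c_{l-1}$, which would also be a counterexample to $C_l$.
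Theorem~\ref{T:one} now shows that $C_{l-1}$ is canonical, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:count}]
\emph{Upper bounds.}
Put $a_k=\lfloor\log_2q_k\rfloor$ and $A=\sum_ka_k$.
Since $\prod_kq_k\le c_n$, we have $A\le\log_2N$.
Given $a_k$, there are $2^{a_k}$ choices of $q_k$.
By Lemma~\ref{L:choices}, the number of canonical systems with given $a_1,\ldots,a_{n-1}$ is therefore $O(2^f)$, where
\[
f=\sum_{1\le j\le k<n}\min(a_j,a_k).
\]

Fix $\rho$ with $1\le\rho\le n-1$, and suppose that at most $\rho$ of the $a_k$ are nonzero.
Let $b_1\ge\cdots\ge b_\rho$ be the $\rho$ largest of them, let $b_{\rho+1}=0$, and put $\delta_i=b_i-b_{i+1}$.
Then $A=\sum_ii\delta_i$, and
\[
f=\sum_{i\le\rho}ib_i=\sum_{i\le\rho}\frac{i(i+1)}2\,\delta_i
=\frac{\rho+1}2A-\sum_{i<\rho}\frac{i(\rho-i)}2\,\delta_i .
\]
The numbers $A,\delta_1,\ldots,\delta_{\rho-1}$ determine the $a_k$ up to order.
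Summing the resulting geometric series gives $O(N^{(\rho+1)/2})$ systems.
Take $\rho=n-1$ for the first assertion.
By Lemma~\ref{L:three}, we may take $\rho=n-4$ for the second.

\emph{Lower bounds.}
Let $Q$ be a large integer.
Given a canonical system $C_k$, let $J$ be the set of indices $j<k$ with $q_j\ge Q$.
Choose integers $q\in[Q,2Q]$ and $x_j\in[0,Q/n]$ for $j\in J$, and put $x_j=0$ for all other $j$.
Since $x_j<d_{jj}$ for all $j<k$, Lemma~\ref{L:lex}(a) shows that $\bm x$ is the greedy representation of a value smaller than $c_k$.
Set
\[
c_{k+1}=(q+1)c_k-\val(\bm x).
\]
Then $q_k=q$, and $C_{k+1}$ is canonical by Theorem~\ref{T:one}, because $\sigma(\bm x)\le q$.
Different choices give different coins.
So there are $\Omega(Q^{|J|+1})$ such extensions, and each adds one index to $J$.

Starting from $(1)$, we obtain $\Omega(Q^{n(n-1)/2})$ canonical systems with $c_n=O(Q^{n-1})$.
For $n\ge5$, we can start instead from the systems $(1,2,a,a+1,2a)$ with $2Q<a\le4Q$.
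They belong to the class \texttt{+++-+}~\cite{AdAd10,Cai09} and have $J=\{2\}$.
This gives $\Omega(Q^{(n-4)(n-3)/2})$ canonical systems with $C_4$ noncanonical and $c_n=O(Q^{n-4})$.
Taking $Q$ of order $N^{1/(n-1)}$ and $N^{1/(n-4)}$, respectively, proves the two lower bounds.
\end{proof}

\section{Generalization and conclusion}\label{S5}

Lemma~\ref{L:carry} does not assume that the system is canonical, and it applies to the addition of arbitrary values.
This gives a generalization of Theorem~\ref{T:main}(b).

Fix $n$, and consider first-order formulas with two kinds of variables: \emph{values}, which range over $\Z_{\ge0}$, and \emph{counts}, which range over $\Z$.
The atomic formulas are the following:
\begin{itemize}
\item $v+v'=v''$ and $v=c_i$, where $v$, $v'$, and $v''$ are values;
\item linear inequalities with integer coefficients among counts;
\item ``the greedy representation of $v$ in $C$ has exactly $y$ coins $c_i$'', where $v$ is a value and $y$ is a count;
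\item ``$C_m$ is canonical''.
\end{itemize}
In particular, a value is never compared directly with a count.

\begin{thm}\label{T:FO}
Given $n\ge2$ and a sentence of this language, one can decide whether some system with $n$ types of coins satisfies it.
One can also compute a parametrization, as in Theorem~\ref{T:main}(b), of all such systems.
\end{thm}

\begin{proof}
Describe the system by its digit array, subject to \eqref{E:adm}.
Replace each value by the $n$ entries of its greedy representation, subject to the conditions of Lemma~\ref{L:lex}(a).
If $\bm x$, $\bm x'$, and $\bm x''$ are greedy representations, then $|\val_k(\bm x+\bm x'-\bm x'')|<2c_{k+1}$ for all $k<n$.
By Lemma~\ref{L:carry}, the equation $v+v'=v''$ is therefore equivalent to the finite disjunction of the linear systems
\[
\bm x+\bm x'-\bm x''=\sum_{k<n}t_k\bm r_k\qquad(\bm t\in\Z^{n-1},\ |t_k|\le2^{n-k}).
\]
The formula $v=c_i$ becomes $\bm x=\bm e_i$, and the formula that counts the coins $c_i$ becomes $y=x_i$.
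The formula ``$C_m$ is canonical'' is covered by Theorem~\ref{T:main}(a).
The sentence thus becomes a Presburger formula in the digits, and its satisfiability is decidable.
The parametrization follows from Theorem~\ref{T:semi} and \eqref{E:rec}, as before.
\end{proof}

Suzuki and Miyashiro~\cite{SuMi21} observed that if $C$ is canonical and $C_{n-1}$ is not, then $c_n=2c_{n-1}-c_i$ for some $i$, and they settled the case $i=2$.
Theorem~\ref{T:FO} gives a finite parametrization of these systems for each pair $(n,i)$.

We have shown that, for every $n$, the canonical systems and each of their classes form finitely many computable polynomial families.
The procedure is far from efficient, and we have not run it.
In particular, we have not determined whether the two classes omitted from Theorem~\ref{T:block}(b), of lengths $7$ and $10$, are empty.
We also do not know whether the nonemptiness of a class can be decided in polynomial time.

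\end{document}
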